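# Geometric GAN on Finite Mini-Batches: False Equilibria and the Uniqueness of the Least Squares Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric GAN fits an SVM hyperplane to each mini-batch and moves the generator along its normal vector. The method is motivated by batches smaller than the feature dimension, but its equilibrium theorem concerns infinite batches. We ask for which hyperplanes that theorem survives at finite batch size.

It does not survive for the SVM. Even with linearly independent features, the expected normal vector can point exactly opposite to the mean difference, and it can vanish for nearly disjoint distributions. The true/fake labels can also be harder to fit than random labels. In contrast, the least squares hyperplane has neither defect if a fair coin decides whether each sample is true or fake. It then yields a divergence with an unbiased closed-form estimator in every feature dimension.

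Our main result is a converse. Among nonnegative convex classification losses that are smooth at the origin, only the quadratic ones admit a label-blind correction that makes the data distribution optimal for large mini-batches.

## 1 Introduction

A generative adversarial net (GAN) [1] trains a generator against a classifier of true and fake samples. Lim and Ye [2] described this training through a separating hyperplane in feature space, and their geometric GAN uses the hyperplane of a soft-margin support vector machine (SVM).

Specifically, consider $N=2n$ feature vectors $\phi_i\in\mathbb R^d$, labelled $y_i=1$ if true and $y_i=-1$ if fake. The hyperplane search has the cost

$$
R(\phi,y)=\inf_{w,b}\ \frac{1}{2Cn}\|w\|^2+\frac1n\sum_{i=1}^N \ell\big(y_i(\langle w,\phi_i\rangle+b)\big), \tag{1}
$$

where $C>0$ and $\ell(u)=[1-u]_+$. The generator then moves the fake features along $w$. For $n\to\infty$, Theorem 3.1 of [2] says that the two distributions agree at a Nash equilibrium. The cost there is $2$, which is the cost of labels that carry no information.

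However, the SVM was chosen in [2] because $n$ is small compared with $d$. In that regime even random labels can be fitted, and two questions arise. Can the normal vector average to zero when the distributions differ? Can the true/fake labels be harder to fit than random labels? We obtain the following answers.

- **False equilibria.** For the SVM and every $n\ge3$, the expected normal vector can vanish at total variation distance arbitrarily close to one (Theorem 3.1).
- **An exact finite-batch theorem.** For least squares with coin-flip sampling, the true/fake labels are on average strictly easier than random labels, unless the distributions agree (Theorem 3.2).
- **Uniqueness.** For every non-quadratic loss, the true/fake labels can be harder than random labels by an amount that does not vanish as $n\to\infty$ (Theorem 3.4).

## 2 Related Approaches

### 2.1 Mini-batch hyperplane search

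We call $\ell:\mathbb R\to[0,\infty)$ *admissible* if it is convex, twice differentiable at $0$, and $\ell'(0)<0$. Examples are the hinge, squared hinge, logistic, exponential and squared losses.

When both labels occur, (1) has a minimizer and its $w$ is unique. With $u_i=y_i(\langle w,\phi_i\rangle+b)$, the optimality conditions are

$$
w=C\sum_i\alpha_iy_i\phi_i,\qquad \sum_i\alpha_iy_i=0,\qquad \alpha_i\in-\partial\ell(u_i). \tag{2}
$$

The $\alpha_i$ play the role of the geometric scaling factors in [2]. When all labels agree, we set $w=0$.

Let $P$ and $Q$ be the laws of the true features $\Phi_\zeta(x)$ and the fake features $\Phi_\zeta(g_\theta(z))$. Given $y$, the $\phi_i$ are independent, with law $P$ if $y_i=1$ and law $Q$ otherwise. We consider two sampling schemes.

- In a **balanced** batch, as in [2], $y$ is uniform among the vectors with $n$ entries of each sign.
- In a **mixed** batch, $y$ is uniform on $\{\pm1\}^N$.

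Li et al. [3] also solve a linear discriminator exactly on each batch, and they note that this biases the objective. Related biases are studied in [4, 5]. Batches of random composition were used for another purpose in [6].

### 2.2 Interpretation of the cost by random labels

One may try to remove the bias by a correction that does not see the labels. We call the cost *proper* if, in every dimension, there is a function $B(\phi_1,\dots,\phi_N)$ such that

$$J(P,Q)=E[B(\phi)-R(\phi,y)]$$

satisfies $J(P,P)\le J(P,Q)$ for all finitely supported $P,Q$.

There is only one candidate. Let $y'$ have the law of $y$ and be independent of the batch, and define

$$
\Delta(P,Q)=E\big[R(\phi,y')-R(\phi,y)\big]. \tag{3}
$$

**Lemma 2.1.** *The cost is proper if and only if $\Delta(P,Q)\ge0$ for all finitely supported $P,Q$. Every valid correction gives $J=\Delta+\text{constant}$.*

*Proof.* Since $\Delta(P,P)=0$, the condition is sufficient. Conversely, the $\phi_i$ are exchangeable, so we may take $B$ symmetric. Write $J=\Delta+EB_0$, where $B_0=B-E_{y'}R(\phi,y')$.

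On a fixed finite set, $J$ is a polynomial with $J(P,Q)=J(Q,P)$. If $P$ has full support, the derivative in $Q$ along the simplex vanishes at $(P,P)$. By symmetry, so does the derivative in $P$. Hence $J(P,P)=E_{P^{\otimes N}}B_0$ does not depend on $P$. Comparing coefficients shows that the symmetric function $B_0$ is constant. ∎

The mean difference hyperplane of McGAN [7] corresponds to balanced batches and the unbounded loss $1-u$. There $\Delta$ is a positive multiple of $\|E_P\phi-E_Q\phi\|^2$, as for the unbiased MMD statistic [8]. Hyperplanes refitted to permuted labels are used for testing in [9].

Two earlier inequalities are closest to $\Delta\ge0$.

- Wagner and Welzl [10] showed that i.i.d. absolutely continuous vectors are at least as likely to lie in a half-space through the origin as they are after random sign changes. This concerns separability rather than cost, and both probabilities equal one when $d\ge N$.
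- Jonsson [11] showed that two or more i.i.d. nonzero real variables satisfy $E[(\sum X_i)^2/\sum X_i^2]\ge1$, with equality only under symmetry. This is the least squares inequality in dimension one, without offset or penalty.

Theorem 3.2 carries the second inequality to all dimensions and penalties. We know of no earlier result that determines the losses for which it holds.

## 3 Geometric GAN on Finite Mini-Batches

### 3.1 False equilibria of the SVM hyperplane

Fix the feature map, and suppose that the generator step uses fresh latent vectors. Its expectation is then $\langle Ew,E\nabla_\theta\Phi_\zeta(g_\theta(z))\rangle$. If $Ew=0$, the expected step vanishes for every parameterization of the generator.

**Theorem 3.1.** *Let $\ell$ be admissible and nonincreasing, and let $n\ge3$, $C>0$ and $0<\eta_0<1$. In either sampling scheme, there are a finite linearly independent set of features and laws $P_\eta,Q_\eta$ on it, at total variation distance $\eta\in[0,1]$, such that:*

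1. *at $\eta=\eta_0$, $Ew$ is a negative multiple of $E_{P_\eta}\phi-E_{Q_\eta}\phi\ne0$;*
2. *at some $\eta\in(\eta_0,1)$, $Ew=0$.*

*Proof.* See Appendix A. ∎

Linearly independent features can represent every discriminator on this finite set. The false equilibrium is therefore caused by the mini-batch hyperplane search, and not by a lack of capacity.

Symmetric finite configurations also appear in the study of anti-learning [12], where a classifier fails on the points withheld from its training set. Our sampling is with replacement, so the mean difference hyperplane is unbiased and the reversal comes from the scaling factors.

### 3.2 Geometric GAN with least squares hyperplane

Now let $\ell(u)=\frac12(1-u)^2$, the loss of least squares SVM and least squares GAN [13, 14]. Every admissible quadratic reduces to it by rescaling and adding a constant. The normal direction tends to the mean difference as $C\to0$. For affinely independent features, it tends to the maximal data piling direction [15] as $C\to\infty$.

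Define

$$
M=C^{-1}I+\sum_i(\phi_i-\bar\phi)(\phi_i-\bar\phi)^\top,\qquad H_{ij}=\frac1N+(\phi_i-\bar\phi)^\top M^{-1}(\phi_j-\bar\phi).
$$

Then $R=y^\top(I-H)y/N$. For mixed batches, $\Delta$ is therefore the expectation of

$$
\hat\Delta=\frac1N\big(y^\top Hy-\operatorname{tr}H\big)=\frac1N\sum_{i\ne j}y_iy_jH_{ij}. \tag{4}
$$

**Theorem 3.2.** *Consider the squared loss with mixed batches, $n\ge2$ and $C>0$.*

1. *For all probability measures $P,Q$ on $\mathbb R^d$, we have $\Delta(P,Q)\ge0$, with equality if and only if $P=Q$.*
2. *If $P$ and $Q$ are supported on a common affinely independent set, then $Ew=0$ if and only if $P=Q$.*

*Proof.* See Appendix B. ∎

Part 1 requires no moments and no richness of the features. The population version of (1) has $w=0$ whenever the feature means agree. A finite batch, in contrast, detects every difference between $P$ and $Q$ in expectation.

**Corollary 3.3.** *In this setting, let $\zeta$ maximize $\Delta$ and let $\theta$ minimize it. Suppose that the generator can attain the data distribution, and that some $\Phi_\zeta$ is continuous and injective on the Euclidean data space. Then $(\zeta,\theta)$ is a Nash equilibrium if and only if $g_\theta$ generates the data distribution.*

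*Proof.* A correct generator gives $\Delta=0$ for every $\zeta$, and this is the least possible value. Conversely, at an equilibrium the generator's optimality forces $\Delta=0$. The discriminator's optimality then forces $\Delta=0$ for the injective map, and Theorem 3.2 applies. ∎

The resulting update has a geometric form. Using $\operatorname{tr}H=1+d-C^{-1}\operatorname{tr}M^{-1}$, we find for a fake sample that

$$
-n\nabla_{\phi_i}\hat\Delta=\big(1+\langle w,\phi_i\rangle+b\big)\,w+C^{-1}M^{-2}(\phi_i-\bar\phi).
$$

The first term is a scaled step along the normal vector. The second pushes the sample away from the batch centre.

### 3.3 Uniqueness of the least squares hyperplane

Both the loss and the sampling scheme in Theorem 3.2 are necessary.

**Theorem 3.4.** *Let $\ell$ be admissible and $C>0$.*

1. *If $\ell$ is not a quadratic polynomial, there are $\delta>0$ and finitely supported laws $P_n,Q_n$, with uniformly bounded features and $d=O(n)$, such that*
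$$\Delta(P_n,Q_n)\le-\delta$$
*for all sufficiently large $n$, in both sampling schemes.*
2. *If $\ell$ is quadratic and the batches are balanced, then for every $n\ge2$ there are finitely supported $P,Q$ on $\mathbb R^2$ with $\Delta(P,Q)<0$.*

*Consequently, for all sufficiently large $n$, the cost is proper if and only if $\ell$ is quadratic and the batches are mixed.*

*Proof.* See Appendix C. ∎

The restriction to large $n$ cannot be dropped in general. Least squares residuals are at most $\sqrt N$ in absolute value, so a Huber loss with a larger threshold gives the same cost. For the SVM of [2], however, an explicit example works for every $n\ge2$.

**Example 3.1 (Two triangles).** Take the hinge loss and balanced batches. Let $P$ be uniform on three planar vectors of length $\rho$ at mutual angles of $120^\circ$, and let $Q$ be uniform on their negatives.

Removing the positive parts from (1) gives $w=C\sum y_i\phi_i$ and the cost $2-\frac CN\|\sum y_i\phi_i\|^2$. Since $P$ and $Q$ are centred, this cost has the same expectation under $y$ and $y'$.

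Now take $CN\rho^2$ slightly larger than $1$. With $b=0$, all margins are at most one unless all the $y_i\phi_i$ coincide. On those exceptional batches the hinge cost is larger by a fixed $\varepsilon>0$, and on the others it is unchanged. Counting the exceptional batches gives

$$
\Delta(P,Q)=-\varepsilon\,3^{1-N}\Big(1-2\big/\tbinom Nn\Big)<0 .
$$

The same triangles give a gap that persists as $n\to\infty$. Take $C=\rho=1$ and $b=0$. Two signed features with inner product $k$ have unnormalized cost $1/(1+k)$ for $k\ge0$ and $1-k$ for $k\le0$. The average is $42/36$ with the true labels and $41/36$ with random signs. Spreading the triangles over $\lceil N/\lambda\rceil$ orthogonal planes, Lemma C.1 gives

$$\limsup_{n\to\infty}\Delta\le-\lambda/36+O(\lambda^2)\qquad(\lambda\to0).$$

## 4 Conclusion

At finite batch size, the SVM normal vector can vanish far from the data distribution, and no label-blind correction makes the SVM cost proper. The least squares hyperplane on mixed batches has neither defect, and no other admissible loss is proper for large batches.

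These results concern objectives and equilibria. They do not establish convergence of training, and they do not say how often the configurations of Theorem 3.1 occur among learned features.

## A Proof for Theorem 3.1

Replacing $\ell$ by $C\ell$, we take $C=1$. We construct features with a controlled family of approximate linear dependencies.

Let $p=4n+1$, and let $G=(\mathbb Z/p\mathbb Z)^{n-1}$ have standard generators $e_j$. Put $\mathcal X=G\times\{+,-\}$ and $f(g,\pm)=\pm1$. In $\mathbb R^{\mathcal X}$, with standard basis $\delta_x$, define

$$
r_g=n\delta_{(g,+)}-\sum_{j=1}^{n-1}\delta_{(g+e_j,+)}-n\delta_{(g,-)}+\sum_{j=1}^{n-1}\delta_{(g-e_j,-)},
$$

and let $\mathcal R$ be the span of the $r_g$. Each $r_g$ has $n$ positive and $n$ negative entries. Its entries sum to zero, and $\langle r_g,f\rangle=2$.

**Lemma A.1.** *A nonzero vector in $\mathcal R$ with at most $2n$ nonzero entries is a multiple of some $r_g$.*

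*Proof.* Write the vector as $(A_+,-A_-)$ with $A_\pm$ in the group algebra of $G$. Put $U=n-\sum X_j$ and $\bar U=n-\sum X_j^{-1}$. Since $r_g=(X^gU,-X^g\bar U)$, we have $A_+\bar U=A_-U$.

In each coordinate, the support misses two consecutive residues because $p>4n$. After a translation, all exponents of $A_\pm$ lie in $[1,p-2]$. No reduction modulo $p$ then occurs in the identity, so it holds for Laurent polynomials.

The linear polynomial $U$ is irreducible. It does not divide $\bar U$, since at $X_j=n/(n-1)$ only $U$ vanishes. Hence $A_+=SU$ and $A_-=S\bar U$ for a Laurent polynomial $S\ne0$.

Let $\Sigma$ be the standard simplex in $\mathbb R^{n-1}$, and let $T$ be the Newton polytope of $S$. The Newton polytopes of $A_\pm$ are the Minkowski sums $T+(\pm\Sigma)$. Each has at least $n$ vertices, and together they have at most $2n$. So both are simplices.

A Minkowski summand of a simplex is a point or a positive homothet of that simplex [16]. Since $n-1\ge2$, no polytope is a positive homothet of both $\Sigma$ and $-\Sigma$. Thus $T$ is a point and $S$ is a monomial. ∎

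*Proof of Theorem 3.1.* Let $\Pi$ be the orthogonal projection onto $\mathcal R^\perp$. For $L>0$, put

$$
K=I+L\Pi,\qquad \phi_x=K^{1/2}\delta_x,\qquad P_\eta=\frac{1+\eta f}{|\mathcal X|},\qquad Q_\eta=\frac{1-\eta f}{|\mathcal X|}.
$$

The features are linearly independent, the total variation distance is $\eta$, and the mean difference is $2\eta K^{1/2}f/|\mathcal X|$. By (2), a batch $(x_i,y_i)$ has $w=K^{1/2}a$, where $a=\sum\alpha_iy_i\delta_{x_i}$. Here $\alpha_i\ge0$ because $\ell$ is nonincreasing.

*Symmetry.* Translations of $G$ preserve $K$, $P_\eta$ and $Q_\eta$. The involution $(g,\pm)\mapsto(-g,\mp)$ sends $r_g$ to $-r_{-g}$, so it preserves $K$, and it exchanges $P_\eta$ with $Q_\eta$. Reversing all labels negates $a$. It follows that

$$Ea=c(\eta)f,\qquad Ew=c(\eta)K^{1/2}f$$

for a polynomial $c$. It suffices to arrange $c(\eta_0)<0<c(1)$.

*The sign at $\eta=1$.* Here $y_i=f(x_i)$, so $|\mathcal X|c(1)=E\sum\alpha_i$. Suppose that both labels occur and all the $\alpha_i$ vanish. Then $w=0$, so some $u_i\le0$, which forces $\alpha_i\ge|\ell'(0)|$. This contradiction shows that $c(1)>0$ for every $L$.

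*The sign at $\eta_0$.* Comparison with $(w,b)=0$ gives

$$\|a\|^2+L\|\Pi a\|^2=\|w\|^2\le2N\ell(0).$$

There are finitely many batches. Along a sequence $L\to\infty$, the vector $a$ of every batch therefore converges to an element of $\mathcal R$ supported on that batch.

Say that a batch *matches* $\pm r_g$ if it consists of the support of $r_g$, labelled by the signs of $\pm r_g$. By Lemma A.1 and $\alpha_i\ge0$, only matching batches can have a nonzero limit.

For a batch that matches $r_g$, we have

$$\sum_i|r_g(x_i)|\,u_i=a^\top Kr_g=\langle a,r_g\rangle .$$

If $a\to0$, then $\min_iu_i\le o(1)$, so $\max_i\alpha_i\ge|\ell'(0)|-o(1)$. This is impossible because $\alpha_i=|a(x_i)|$. The limit is thus $\tau r_g$ with $\tau>0$. By symmetry, $\tau$ does not depend on $g$, and the batches matching $-r_g$ have limit $-\tau r_g$.

In a batch matching $r_g$, exactly two labels agree with $f$. Hence, in either scheme, $c(\eta_0)$ converges to a positive multiple of

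$$
(1+\eta_0)^2(1-\eta_0)^{2n-2}-(1-\eta_0)^2(1+\eta_0)^{2n-2}.
$$

This is negative for $n\ge3$. A sufficiently large $L$ in the sequence completes the proof. ∎

## B Proof for Theorem 3.2

*Part 1.* Put $\tilde\phi=(\phi,1)$ and condition on $\phi_3,\dots,\phi_N$. The matrix

$$A=\operatorname{diag}(C^{-1}I_d,0)+\sum_{i\ge3}\tilde\phi_i\tilde\phi_i^\top$$

is positive definite. Define

$$\psi(\phi)=A^{-1/2}\tilde\phi,\qquad h=(1+\|\psi\|^2)^{-1/2},\qquad v=h\psi .$$

The map $v$ is a continuous injection into the open unit ball.

Since $H$ is the hat matrix of the penalized regression,

$$
H_{12}=\psi_1^\top(I+\psi_1\psi_1^\top+\psi_2\psi_2^\top)^{-1}\psi_2
=\frac{\langle\psi_1,\psi_2\rangle}{(1+\|\psi_1\|^2)(1+\|\psi_2\|^2)-\langle\psi_1,\psi_2\rangle^2}.
$$

Expanding the denominator gives

$$H_{12}=h_1h_2\sum_{j\ge0}\langle v_1,v_2\rangle^{2j+1}.$$

All terms have the same sign and $|H_{12}|\le1$, so we may integrate term by term. In a mixed batch the pairs $(\phi_i,y_i)$ are i.i.d. Therefore (4) yields

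$$
\Delta(P,Q)=\frac{N-1}{4}\,E\sum_{j\ge0}\Big\|\int h\,v^{\otimes(2j+1)}\,d(P-Q)\Big\|^2\ge0 .
$$

Suppose that the sum vanishes for one value of $A$. Let $\kappa$ be the image of the signed measure $h\cdot(P-Q)$ under $v$. It has bounded support and all its odd moments vanish, so it is invariant under $v\mapsto-v$.

On the other hand, $\kappa$ is concentrated on the open half-space where the last coordinate of $A^{1/2}v$ is positive. Thus $\kappa=0$. Since $v$ is injective and $h>0$, we obtain $P=Q$.

*Part 2.* The residual $r=(I-H)y$ satisfies $w=C\sum r_i\phi_i$ and $\sum r_i=0$. Put $\nu(x)=E\sum_ir_i\mathbf 1\{\phi_i=x\}$. Then $Ew=C\sum_x\nu(x)x$ and $\sum_x\nu(x)=0$. If $Ew=0$, affine independence gives $\nu=0$.

Let $f=(P-Q)/(P+Q)$ on the support of $P+Q$, and let $\mathbf f=(f(\phi_i))_i=E[y\mid\phi]$. Then

$$0=\sum_xf(x)\nu(x)=E\,\mathbf f^\top(I-H)\mathbf f .$$

The matrix $I-H$ is positive semidefinite, and its kernel consists of the constant vectors. So $f$ is constant, which forces $P=Q$. Conversely, $P=Q$ gives $\mathbf f=0$ and hence $\nu=0$. ∎

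## C Proof for Theorem 3.4

For part 1 we again take $C=1$. We first reduce the problem to Poisson samples, where the inequality would make a certain kernel positive semidefinite. We then extract a Taylor coefficient of this kernel, in the spirit of Schoenberg [17]. Finally, a cutoff argument of the kind used for semilinear equations [18] shows that the loss is quadratic.

For a finite multiset $Z$ of vectors, let

$$V(Z)=\min_w\ \tfrac12\|w\|^2+\sum_{z\in Z}\ell(\langle w,z\rangle),\qquad 0\le V(Z)\le|Z|\,\ell(0).$$

For a finite measure $\Lambda$ of finite support, let $\bar V(\Lambda)$ be the expectation of $V$ on a Poisson process of intensity $\Lambda$. Let $\Lambda^{\rm sym}$ be the average of $\Lambda$ and its reflection in the origin.

**Lemma C.1.** *Let $\Lambda=\lambda\mu$, where $\mu$ is a finitely supported probability measure and $\lambda>0$. Let $P_n$ be the uniform mixture of copies of $\mu$ in $m=\lceil N/\lambda\rceil$ orthogonal blocks, and let $Q_n$ be its reflection. In both schemes,*

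$$\limsup_{n\to\infty}\Delta(P_n,Q_n)\le\frac2\lambda\big(\bar V(\Lambda^{\rm sym})-\bar V(\Lambda)\big).$$

*Proof.* The vectors $z_i=y_i\phi_i$ are i.i.d. with law $P_n$ and are independent of $y$. Let $Z$ be their multiset. The function $V$ is additive over blocks. The number of points in a block converges to a Poisson$(\lambda)$ variable, with bounded moments. Hence $EV(Z)/n\to\frac2\lambda\bar V(\Lambda)$.

Any fixed number of the signs $y_iy_i'$ are asymptotically independent and fair. Choosing $b=0$ therefore gives

$$\limsup ER(\phi,y')\le\tfrac2\lambda\bar V(\Lambda^{\rm sym}).$$

It remains to show that the offset is negligible for the labels $y$.

Write the minimizer for $V(Z)$ as $w^0=\sum\alpha_iz_i$, where $\alpha_i\in-\partial\ell(u_i)$, $u_i=\langle w^0,z_i\rangle$, and $\alpha$ depends only on the $z_i$. With probability tending to one, each label occurs at least $N/3$ times. On this event, let $(w^*,b^*)$ minimize (1). The subgradient inequalities at $w^0$ give

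$$
0\le V(Z)-nR(\phi,y)\le|b^*|\,\Big|\sum_i\alpha_iy_i\Big|. \tag{5}
$$

They also give $\ell(u_i)+\alpha_iu_i+|\alpha_i|\le\max\ell(\pm1)$. Over one block, $\sum\alpha_iu_i$ is the squared norm of the corresponding part of $w^0$. A block of $k$ points thus has $\sum|\alpha_i|\le k\max\ell(\pm1)$, and so $E\sum\alpha_i^2=O(N)$. The vector $y$ is centred and its covariance has norm at most $2$. Hence $\sum\alpha_iy_i=O_P(\sqrt N)$.

Next, $\|w^*\|=O(\sqrt N)$. Since $\|Ez_1\|^2=O(1/m)$, we also have $\|\sum_{y_i=\epsilon}z_i\|=O_P(\sqrt N)$ for $\epsilon=\pm1$. From $\ell(u)\ge\ell'(0)u$ we get

$$N\ell(0)\ge\ell'(0)\sum_{y_i=\epsilon}\big(\langle w^*,z_i\rangle+\epsilon b^*\big).$$

The two choices of $\epsilon$ give $b^*=O_P(1)$. By (5), the bounded variable $V(Z)/n-R(\phi,y)$ tends to zero in probability, and hence in mean. ∎

In the next two lemmas we assume that

$$
\bar V(\Lambda)\le\bar V(\Lambda^{\rm sym})\quad\text{for every }\Lambda\text{ in every dimension}. \tag{6}
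$$

Put $\sigma=|\ell'(0)|/\sqrt{1+\ell''(0)}>0$.

**Lemma C.2.** *Assume (6). Let $\xi$ be standard Gaussian on a subspace $\mathcal E\subset\mathbb R^d$, and put*

$$U(z,z')=E\min_w\Big\{\tfrac12\|w\|^2+\ell(\langle w+\sigma\xi,z\rangle)+\ell(\langle w+\sigma\xi,z'\rangle)\Big\}.$$

*Then $U(z,-z')-U(z,z')$ is a positive semidefinite kernel.*

*Proof.* Let $Z_0$ be a Poisson process with symmetric intensity $\Lambda_0$. Put

$$U_0(z,z')=EV(Z_0\cup\{z,z'\}),\qquad W_0(z,z')=U_0(z,-z')-U_0(z,z').$$

Expand $\bar V(\Lambda_0+t\mu)$ according to the number of points from $t\mu$. Since $V(-Z)=V(Z)$, symmetrizing $\mu$ does not change the terms with zero or one such point. Thus

$$0\le\bar V(\Lambda_0+t\mu^{\rm sym})-\bar V(\Lambda_0+t\mu)=\frac{t^2}4\iint W_0\,d\mu\,d\mu+O(t^3).$$

The kernel $W_0$ is symmetric and odd in each argument, so a negative weight at $z$ can be replaced by a positive weight at $-z$. Therefore $W_0$ is positive semidefinite.

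Now let $\Lambda_0$ have mass $1/(2\varepsilon^2)$ at each $\pm\varepsilon e_j$, where $(e_j)$ is an orthonormal basis of $\mathcal E$. As $\varepsilon\to0$, the sum $\xi_\varepsilon=\sum_{x\in Z_0}x$ converges in law to $\xi$, and $\varepsilon^2$ times the count on each axis tends to $1$. Realize these convergences almost surely along a sequence. The expansion of $\ell$ at $0$ gives, locally uniformly in $w$,

$$\sum_{x\in Z_0}\big(\ell(\langle w,x\rangle)-\ell(0)\big)\longrightarrow\ell'(0)\langle w,\xi\rangle+\tfrac12\ell''(0)\|w_{\mathcal E}\|^2 ,$$

where $w_{\mathcal E}$ is the projection of $w$ onto $\mathcal E$.

The left side is at least $\ell'(0)\langle w,\xi_\varepsilon\rangle$. The minimizers therefore stay bounded, and the centred minima converge. Moreover,

$$-\tfrac12\ell'(0)^2\|\xi_\varepsilon\|^2\le V(Z_0\cup\{z,z'\})-|Z_0|\ell(0)\le2\ell(0),$$

and $\xi_\varepsilon$ has bounded fourth moments. So the expectations converge as well.

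In the limiting problem, rescale $w_{\mathcal E}$ by $\sqrt{1+\ell''(0)}$, rescale $z_{\mathcal E}$ and $z'_{\mathcal E}$ inversely, and complete the square. This gives $U$ up to an additive constant. All such constants cancel in $W_0$, and positive semidefiniteness passes to the limit. ∎

For $s>0$, let $a_s(x)=(\operatorname{prox}_{s\ell}(x)-x)/s$. This is the unique solution of

$$a_s(x)\in-\partial\ell\big(x+s\,a_s(x)\big).$$

It is $1/s$-Lipschitz, and monotonicity of $\partial\ell$ gives $0<a_s(0)\le|\ell'(0)|$. Let $\gamma_v$ denote the centred Gaussian density of variance $v$. Given a Lipschitz function $a$, put

$$F_1(\varphi)=\int a\varphi'',\qquad F_2(\varphi)=\int a^2\varphi',\qquad F_3(\varphi)=\int a^3\varphi .$$

**Lemma C.3.** *Assume (6), and let $a=a_s$ and $v_0=\sigma^2s/2$. Then*

$$
F_1(\varphi)F_3(\varphi)+\tfrac34F_2(\varphi)^2\ge0\qquad\text{for all }\varphi\in\operatorname{span}\{\gamma_v:0<v<v_0\}. \tag{7}
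$$

*Proof.* Let $h_1,h_2$ be independent with densities $\gamma_v,\gamma_{v'}$. Suppose that $\|z_1\|^2=\|z_2\|^2=s$ and $\langle z_1,z_2\rangle=k$, where $|k|<s/2$. Define

$$\Psi_{v,v'}(k)=E\min_w\Big\{\tfrac12\|w\|^2+\sum_{i=1}^2\ell(h_i+\langle w,z_i\rangle)\Big\}.$$

By Fenchel duality, the minimum equals

$$\max_{\alpha_1,\alpha_2}\ \sum_{i=1}^2\Big(-\ell^*(-\alpha_i)-h_i\alpha_i-\tfrac s2\alpha_i^2\Big)-k\alpha_1\alpha_2 .$$

This problem is strongly concave, so its maximizer is unique and grows at most linearly in $(h_1,h_2)$. Hence $\Psi_{v,v'}'(k)=-E\alpha_1\alpha_2$.

The optimality conditions say that $\alpha_i=a(x_i)$, where

$$(h_1,h_2)=\big(x_1-ka(x_2),\ x_2-ka(x_1)\big).$$

This map is the identity minus a contraction. It is therefore a bi-Lipschitz bijection, with Jacobian $1-k^2a'(x_1)a'(x_2)$ almost everywhere. Changing variables gives

$$
-\Psi_{v,v'}'(k)=\iint a(x_1)a(x_2)\,\gamma_v\big(x_1-ka(x_2)\big)\,\gamma_{v'}\big(x_2-ka(x_1)\big)\big(1-k^2a'(x_1)a'(x_2)\big)\,dx_1dx_2 .
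$$

Gaussian decay permits differentiation in $k$ to every order. Using $\int aa'\gamma_v=-\frac12F_2(\gamma_v)$, we find that the coefficient of $k^2$ is

$$q(v,v')=\tfrac12F_1(\gamma_v)F_3(\gamma_{v'})+\tfrac12F_3(\gamma_v)F_1(\gamma_{v'})+\tfrac34F_2(\gamma_v)F_2(\gamma_{v'}).$$

Thus the smooth odd function $W_{v,v'}(k)=\Psi_{v,v'}(-k)-\Psi_{v,v'}(k)$ has cubic coefficient $\frac23q(v,v')$.

Let $\varphi=\sum_lc_l\gamma_{v_l}$ and $0<t<s/2$. Choose unit vectors $\omega_1,\omega_2,\omega_3\in\mathcal E^\perp$ with mutual inner products $-1/2$. For each pair $(l,j)$, take $L$ vectors

$$z=\frac{\sqrt{v_l}}{\sigma}\,e+\sqrt t\,\omega_j+\sqrt{s-t-v_l/\sigma^2}\;e' ,$$

each with weight $c_l/L$. Every such vector uses its own unit vectors $e\in\mathcal E$ and $e'\in\mathcal E^\perp$, orthogonal to all the others and to the $\omega_j$.

For two distinct vectors, the Gaussian shifts in Lemma C.2 are independent. The kernel of that lemma then equals $W_{v_l,v_{l'}}(t\langle\omega_j,\omega_{j'}\rangle)$. The diagonal terms contribute $O(1/L)$. Letting $L\to\infty$ gives

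$$0\le\sum_{l,l'}c_lc_{l'}\big[W_{v_l,v_{l'}}(t)+2W_{v_l,v_{l'}}(-t/2)\big]=\frac{t^3}2\sum_{l,l'}c_lc_{l'}\,q(v_l,v_{l'})+O(t^5).$$

Dividing by $t^3$ and letting $t\to0$ proves (7). ∎

**Lemma C.4.** *Let $a$ be Lipschitz with $a(0)>0$, and suppose that (7) holds for some $v_0>0$. Then $a(x)+a(-x)=2a(0)$ for all $x$.*

*Proof.* Let $\mathcal U\subset\mathbb R^3$ be the image of the span in (7) under $(F_1,F_2,F_3)$. Since $F_3(\gamma_v)\to a(0)^3$ as $v\to0$, it contains a vector $(f_1,f_2,1)$. By (7), it cannot also contain $(1,0,0)$. We claim that there are constants with

$$
F_1=\beta_2F_2+\beta_3F_3\ \text{ on }\mathcal U,\qquad \beta_2^2\le3\beta_3 . \tag{8}
$$

If $\mathcal U$ is a plane, it is a graph over $(F_2,F_3)$, and the inequality is the discriminant condition for (7). If $\mathcal U$ is a line, take $\beta_2=-\frac32f_2$ and $\beta_3=f_1+\frac32f_2^2$.

By (8), the tempered distribution $a''+\beta_2(a^2)'-\beta_3a^3$ annihilates $e^{-\vartheta x^2}$ for all large $\vartheta$. Differentiating in $\vartheta$ shows that it annihilates all even Hermite functions of a fixed scale. These span a dense subspace of the even Schwartz functions, so the even part of the distribution vanishes. Writing $a_e,a_o$ for the even and odd parts of $a$, we obtain

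$$
(a_e'+2\beta_2a_ea_o)'=\beta_3(a_e^3+3a_ea_o^2). \tag{9}
$$

Let $\chi(x)=\chi_0(x/L)$, where $0\le\chi_0\le1$ is smooth, compactly supported and equal to one on $[-1,1]$. Put $Y=a_e'+\beta_2a_ea_o$. Testing (9) against the Lipschitz function $a_e\chi^4$ gives

$$
\int\Big[Y^2+\beta_3a_e^4+(3\beta_3-\beta_2^2)a_e^2a_o^2\Big]\chi^4=-8\int Ya_e\chi^3\chi'-\frac12\int a_e^2(\chi^4)'' .
$$

By (8), every term on the left is nonnegative. We have $8|Ya_e\chi^3\chi'|\le Y^2\chi^4+16a_e^2\chi^2\chi'^2$. Together with the Cauchy–Schwarz inequality, this yields

$$\beta_3\int a_e^4\chi^4\le cL^{-2}\int a_e^2\chi^2\le c'L^{-3/2}\Big(\int a_e^4\chi^4\Big)^{1/2},$$

with $c,c'$ independent of $L$.

If $\beta_3>0$, letting $L\to\infty$ gives $a_e\equiv0$, contrary to $a(0)>0$. Hence $\beta_3=\beta_2=0$. Then (9) says that $a_e''=0$, and the even function $a_e$ is constant. ∎

*Proof of Theorem 3.4, part 1.* By Lemma C.1, it suffices to show that (6) forces $\ell$ to be quadratic. For every $s>0$, the graph of $-\partial\ell$ is the closed set

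$$\Gamma=\{(x+sa_s(x),\,a_s(x)):x\in\mathbb R\}.$$

By Lemmas C.3 and C.4, $\Gamma$ is centrally symmetric about $p_s=a_s(0)\,(s,1)$ for every $s>0$. Composing two such symmetries shows that $\Gamma$ is invariant under translation by $2(p_s-p_{s'})$.

The points $p_s$ with $0<s\le1$ are distinct and bounded. The closed group of translations preserving $\Gamma$ is therefore not discrete, so it contains a line. Thus $\Gamma$ contains a line. Being a linear image of the graph of a function, $\Gamma$ equals that line. The line is not vertical because $\ell$ is finite everywhere. Hence $\ell'$ is affine. ∎

*Proof of Theorem 3.4, part 2.* After rescaling, take $\ell(u)=\frac12(1-u)^2$ and $C=1$. Balanced labels satisfy $\sum y_i=0$ and $Ey_i'y_j'=-1/(N-1)$ for $i\ne j$. Hence

$$N\Delta=E\sum_{i\ne j}\Big(y_iy_j+\frac1{N-1}\Big)\phi_i^\top M^{-1}\phi_j .$$

Take $P=(1-\varepsilon)\delta_0+\varepsilon P_0$ and $Q=(1-\varepsilon)\delta_0+\varepsilon Q_0$. Only batches with at least two nonzero features contribute, so

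$$
N\Delta=\frac{2n^2(n-1)}{N-1}\,\varepsilon^2\iint\kappa\,d(P_0-Q_0)\,d(P_0-Q_0)+O(\varepsilon^3). \tag{10}
$$

Here $\kappa(x,x')$ is the off-diagonal entry of $X^\top(I+XTX^\top)^{-1}X$, where $X=(x,x')$ and $T=I_2-\mathbf 1\mathbf 1^\top/N$. This matrix lies between $0$ and $T^{-1}$, so $|\kappa|\le2$. With $k=\langle x,x'\rangle$ and $D=\|x\|^2\|x'\|^2-k^2$, a $2\times2$ inversion gives

$$\kappa(x,x')=\frac{Nk+D}{N+(N-1)(\|x\|^2+\|x'\|^2)-2k+(N-2)D}.$$

Let $\nu_r$ be the signed measure $\cos2\vartheta\,d\vartheta$ on the circle of radius $r$ in $\mathbb R^2$. It has total mass zero. We let $r\to\infty$ and use bounded convergence.

For two non-collinear points of radius $r$, $\kappa$ tends to the constant $1/(N-2)$. Thus $\iint\kappa\,d\nu_r\,d\nu_r\to0$.

For points of radii $r$ and $1$ at angle $\vartheta$, $\kappa$ tends to

$$\frac{\sin^2\vartheta}{N-1+(N-2)\sin^2\vartheta}.$$

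This is a strictly decreasing function of $\cos2\vartheta$, so $\iint\kappa\,d\nu_r\,d\nu_1$ has a negative limit.

For large $r$, the quadratic form of $\kappa$ on $\operatorname{span}\{\nu_r,\nu_1\}$ therefore has negative determinant. Choose $\nu$ in this span with $\iint\kappa\,d\nu\,d\nu<0$. Let $P_0$ and $Q_0$ be sufficiently close finitely supported approximations of its normalized positive and negative parts. Then (10) is negative for small $\varepsilon$.

The last assertion of the theorem follows from parts 1 and 2, Lemma 2.1 and Theorem 3.2. ∎
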